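\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Poincar\'e--Borel lemma in every direction\\ for generalized Dirichlet distributions on the ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
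\maketitle

\begin{abstract}
Let $X$ follow a $p$-generalized Dirichlet distribution with parameters $(a_j,b_j)$ on the unit ball of $\ell_p^N$, $1\le p<\infty$. Barthe, Gamboa, Lozada-Chang and Rouault proved that, when $pb_j\sim N$, a fixed number of its first coordinates converge in distribution, after scaling, to independent variables. We prove a non-asymptotic version in total variation which holds for every linear map. The images of $X$ and of an explicit vector with independent coordinates under any map of rank $k$ are at distance at most $Ck(\max_j b_j^{-1}+\sum_j a_jb_j^{-2})$, where $C$ depends only on an upper bound for the $a_j$. For $k\ge2$ this order (truncated at $1$) is attained when the $a_j$ are also bounded below and the $b_j\geq1$ are comparable. For the uniform distribution on the ball and fixed $p$, we show that the distance is of exact order $k/N$ on every $k$-dimensional subspace. The main idea is to replace the perturbation which couples the two vectors by its projection on a random $k$-dimensional space.
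\end{abstract}

\section{Introduction}

This work is concerned with the linear images of a random point $X$ of the ball
\[
\mathbb{B}_{N,p}=\Big\{x\in\R^N:\ \sum_{j=1}^N|x_j|^p<1\Big\},\qquad 1\le p<\infty .
\]
In \cite{BGLR}, Barthe, Gamboa, Lozada-Chang and Rouault introduced the $p$-generalized Dirichlet distributions on this ball. They depend on parameters $(a_j,b_j)_{j\le N}$ and include the uniform distribution. The Poincar\'e--Borel lemma of \cite[Theorem 3.2]{BGLR} states that if $k$ and $a_1,\dots,a_k$ are fixed and $pb_j=N+o(N)$ for $j\le k$, then $N^{1/p}(X_1,\dots,X_k)$ converges in distribution to a vector with independent coordinates.

More is known for the uniform distribution and the cone measure. Diaconis and Freedman \cite{DF} bounded by $O(k/N)$ the total variation distance between $k$ coordinates and a product law, on the Euclidean sphere and on the simplex. Rachev and R\"uschendorf \cite{RR} found the asymptotics of this distance for the cone measure and every $p$, and Naor and Romik \cite{NR} treated the surface measure. The principle has since been extended to Orlicz balls \cite{JP,BW}, to curvature measures \cite{KMP} and to Lorentz balls \cite{MP}. All these statements are about coordinates. Unless $p=2$, where rotation invariance is available, they do not apply to other subspaces. For those, the closest results we know are due to Kabluchko and Prochno \cite[Section 5.1]{KP} and to Kaufmann, Sambale and Th\"ale \cite[Lemma 4.1]{KST}. They compare the projections of $X$ and of a product measure uniformly over all $k$-dimensional subspaces, but for fixed $k$ and in the L\'evy--Prokhorov metric. The central limit theorems of \cite{Kl,Me} are of a different nature: their limit is Gaussian, so they have to exclude some subspaces.

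Here we work in total variation, in any dimension $k$, and with no restriction on the subspace. If $a_j\le\bar a$ for all $j$, there is an explicit vector $Y$ with independent coordinates such that, for every linear map $A$ of rank $k$,
\[
\tv(AX,AY)\le C(\bar a)\,k\,\eta,\qquad \eta=\max_{j}\frac1{b_j}+\sum_j\frac{a_j}{b_j^2}
\]
(see Theorem \ref{main}). If the last indices satisfy the Dirichlet relation $b_{j-1}=a_j+b_j$, they may be left out of $\eta$. Theorem \ref{lower} gives matching lower bounds for $a_j$ bounded away from $0$, in the Dirichlet case and in the case of comparable $b_j$. In particular, if $X$ is uniform on $\mathbb{B}_{N,p}$ and $g$ has independent coordinates with density proportional to $e^{-|x|^p/p}$, the orthogonal projection $P_E$ on \emph{any} subspace $E$ of dimension $k\ge1$ satisfies
\[
c_p\,\frac kN\le \tv\big(N^{1/p}P_EX,\ P_Eg\big)\le C\,p\,\frac kN ,
\]
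with $C$ absolute. We do not claim that the dependence on $p$ is optimal, and we do not address the large deviation results of \cite{BGLR}.

The proof starts from a coupling $X_j=Y_j(1+\lambda_j/p)$ in which each $\lambda_j$ is of order $\sqrt\eta$. This perturbation is too large for a comparison in $\R^N$. However, $AX$ depends only on the orthogonal projection of $\lambda$ on a random $k$-dimensional space. Because the signs of the coordinates are independent, this projection has length of order $\sqrt{k\eta}$. A second order expansion then gives an error of order $k\eta$, and the linear term turns out to be no larger. The integration by parts that we use is a finite dimensional form of Malliavin calculus \cite{Nu}, a standard tool for total variation estimates (see e.g.\ \cite{BC}). The point here is to obtain constants which depend neither on the dimensions nor on $A$.

Section \ref{sec:prob} recalls the distributions and sets up the calculus. The upper and lower bounds are proved in Section \ref{sec:asym}. In Section \ref{sec:rev} we return to the uniform distribution, to the theorem of \cite{BGLR} with a growing number of coordinates, and to the GEM distributions.

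\section{Probabilities on the ball}\label{sec:prob}

We write $\tv(U,V)=\sup_B|\Pp(U\in B)-\Pp(V\in B)|$, and $\|\cdot\|_q$ for the norm of $L^q(\Pp)$. The gamma distribution with shape $a$ and rate $1$ is denoted by $\gamma(a)$. A number $\bar a\ge1$ is fixed. Until the end of Section \ref{ssec:upper}, constants depend only on $\bar a$ and on the auxiliary exponents $m,r,q$. They do not depend on $p$.

\subsection{Stick-breaking and independent coordinates}

\begin{definition}[\cite{BGLR}, after \cite{CM}]
Let $0<a_j\le\bar a$ and $b_j>0$ for $1\le j\le N$. Let $Z_j\sim\mathrm{Beta}(a_j,b_j)$ and the uniform signs $\eps_j$ be all independent. The $p$-generalized Dirichlet distribution is the law of the vector $X$ given by
\[
X_j=\eps_j\Big(Z_j\prod_{i<j}(1-Z_i)\Big)^{1/p},\qquad 1\le j\le N .
\]
\end{definition}

The vector $X^{(k)}=(X_1,\dots,X_k)$ is of the same kind, in dimension $k$. We fix an integer $n\in\{1,\dots,N\}$ such that
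\begin{equation}\label{rel}
b_{j-1}=a_j+b_j\qquad\text{for } n<j\le N ,
\end{equation}
and we put
\begin{equation}\label{eta}
\eta=\max_{j\le n}\frac1{b_j}+\sum_{j\le n}\frac{a_j}{b_j^2}.
\end{equation}
The choice $n=N$ is always possible. When $n=1$ is possible, we say that $X$ is of \emph{Dirichlet type}. If $n<N$ we also allow $b_N=0$, which means $Z_N=1$. The uniform distribution on the ball ($a_j=1/p$, $b_j=1+(N-j)/p$) and the cone measure on its boundary ($a_j=1/p$, $b_j=(N-j)/p$, $N\geq 2$) are of Dirichlet type.

Let $G_j\sim\gamma(a_j)$ and $G'\sim\gamma(b_N)$ be independent of each other and of the signs, with $G'=0$ if $b_N=0$. We shall compare $X$ with the vector $Y$ defined by
\begin{equation}\label{defY}
Y_j=\eps_j(\mu_jG_j)^{1/p},\qquad \mu_j=\frac1{a_j+b_j}\prod_{i<j}\frac{b_i}{a_i+b_i}.
\end{equation}
The scales are chosen so that $\E|Y_j|^p=\E|X_j|^p$. By (\ref{rel}) and the classical representation of Dirichlet vectors,
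\begin{equation}\label{tail}
\Big(Z_j\prod_{n<i<j}(1-Z_i)\Big)_{j>n}\ \overset{d}{=}\ \Big(\frac{G_j}{G_{n+1}+\dots+G_N+G'}\Big)_{j>n}.
\end{equation}
The denominator is $\gamma(b_n)$ distributed, and $\mu_j=b_n^{-1}\prod_{i\le n}b_i/(a_i+b_i)$ for $j>n$. Similarly, if $X$ is of Dirichlet type and $b_0=a_1+b_1$, then $\mu_j=1/b_0$ for all $j$ and
\begin{equation}\label{polar}
Y\overset{d}{=}(G_*/b_0)^{1/p}X,\qquad G_*\sim\gamma(b_0)\text{ independent of }X.
\end{equation}

Set $h_j=1+G_j$. The form of the gamma density gives, for $q\ge1$ and $m\geq0$,
\begin{equation}\label{mom}
\E\,G_j^qh_j^m\le Ca_j,\qquad \E|G_j-a_j|^q\le Ca_j,\qquad \E[h_j^m\mid G_j\ge1]\le C .
\end{equation}
We also use Rosenthal's inequalities \cite{Ro}. For independent variables $U_i$,
\begin{align*}
\E\Big|\sum U_i\Big|^q&\le C_q\Big[\Big(\sum\E U_i^2\Big)^{q/2}+\sum\E|U_i|^q\Big]&&\text{if }\E U_i=0,\ q\ge2,\\
\E\Big(\sum U_i\Big)^q&\le C_q\Big[\Big(\sum\E U_i\Big)^{q}+\sum\E U_i^q\Big]&&\text{if }U_i\ge0,\ q\ge1 .
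\end{align*}
Finally, for a polynomial of degree at most $2$ in independent signs with coefficients in a Hilbert space, the $L^q$ norm is at most $C_q$ times the $L^2$ norm (Khintchine--Bonami inequality, see \cite[Chapter 3]{PG}).

\subsection{A calculus for gamma variables}

Put $y_j=\log G_j$ and $\partial_j=\partial/\partial y_j$. We consider random tensors $T=(T_{i_1\dots i_d})$, $d\ge0$, with indices in $\{1,\dots,N\}$, which are functions of $(y,\eps,G')$ and are smooth in $y$. The gradient $\nabla$ adds one index, written last. For an integer $m\ge0$ let
\[
|T|_m^2=\sum_{i_1,\dots,i_d}(h_{i_1}\cdots h_{i_d})^m\,T_{i_1\dots i_d}^2 .
\]
We write $|T|=|T|_0$, and $\langle\cdot,\cdot\rangle$ for the corresponding scalar product. For a matrix $M$, $\dg M$ is the vector of its diagonal entries.

\begin{definition}
For a tensor $T$ and a vector $v$, we write $T=\OO(\kappa)$ and $v=\UU(\kappa)$ if, respectively,
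\[
\big\|\,|\nabla^rT|_m\big\|_q\le C_{m,r,q}\,\kappa,\qquad\qquad
\big\|\max_j|\nabla^rv_j|_m\big\|_q\le C_{m,r,q}\,\kappa
\]
for all $m,r\ge0$ and $q\ge1$. We say that $T=\OO(\kappa)$ \emph{on} $\Omega$ if the first bound holds with the indicator of $\Omega$ inside the norm.
\end{definition}

The following rules are consequences of the Leibniz and chain rules, of the Cauchy--Schwarz and H\"older inequalities, and of $h_j\ge1$.
\begin{itemize}
\item[(R1)] If $T=\OO(\kappa)$ and $T'=\OO(\kappa')$, then $T\otimes T'=\OO(\kappa\kappa')$. This remains true if some indices of $T$ are contracted with indices of $T'$. Also $\nabla T=\OO(\kappa)$, and $\dg T=\OO(\kappa)$ if $T$ is a matrix.
\item[(R2)] An $\OO(\kappa)$ vector is $\UU(\kappa)$. The coordinatewise product of a $\UU(\kappa')$ vector with an $\OO(\kappa)$ vector is $\OO(\kappa\kappa')$. Its product with a $\UU(\kappa)$ vector is $\UU(\kappa\kappa')$.
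\item[(R3)] Let $\psi:\R\to\R$ be smooth and bounded, with bounded derivatives. If a scalar $T$ is $\OO(1)$, so is $\psi(T)$. If $v=\UU(1)$, then $(\psi(v_j))_j=\UU(1)$.
\end{itemize}

\begin{lemma}\label{ibp}
Let $F$ be a smooth function with $|F|\le1$, whose first and second derivatives have moments of all orders. If a vector $u$ and a matrix $M$ are $\OO(\kappa)$, then
\[
|\E\langle u,\nabla F\rangle|+|\E\langle M,\nabla^2F\rangle|\le C\kappa .
\]
\end{lemma}

\begin{proof}
The density of $y_j$ is proportional to $\exp(a_jy_j-e^{y_j})$. Hence
\begin{equation}\label{stein}
\E\,\partial_jf=\E\,(G_j-a_j)f
\end{equation}
whenever $f$ is smooth and $f,\partial_jf\in L^2$. With $\delta u=\sum_j\big((G_j-a_j)u_j-\partial_ju_j\big)$ this gives $\E\langle u,\nabla f\rangle=\E f\,\delta u$. Moreover $\partial_l\delta u=\delta(\partial_lu)+G_lu_l$. Using the duality twice,
\begin{equation}\label{iso}
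\E(\delta u)^2=\E\sum_lG_lu_l^2+\E\sum_{j,l}\partial_ju_l\,\partial_lu_j\le\E|u|_1^2+\E|\nabla u|^2 .
\end{equation}
This bounds the first term. For the second, let $M_i$ be the $i$-th row of $M$ and $v_i=\delta M_i$. Then $\E\langle M,\nabla^2F\rangle=\E\langle v,\nabla F\rangle=\E F\,\delta v$. We have
\[
h_iv_i=\delta(h_iM_i)+G_iM_{ii},\qquad \partial_lv_i=\delta(\partial_lM_i)+G_lM_{il}.
\]
Applying (\ref{iso}) to each divergence on the right and summing, we get
\[
\E|v|_2^2+\E|\nabla v|^2\le C\sum_{r\le2}\E|\nabla^rM|_2^2\le C\kappa^2 .
\]
A last use of (\ref{iso}) yields $\E(\delta v)^2\le C\kappa^2$.
\end{proof}

The next statement is a Taylor formula whose remainder involves only the supremum of the function.

\begin{proposition}\label{taylor}
Let $\Phi=\Phi(y,\eps)$ be smooth in $y$, with $|\Phi|\le1$ and with each derivative bounded by a polynomial in $e^{y_1},\dots,e^{y_N}$. Let $w=\OO(\kappa)$ be a bounded random vector, with $\kappa\le1$. Then
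\[
\big|\E\,\Phi(y+w)-\E\,\Phi(y)-\E\langle w,\nabla\Phi(y)\rangle\big|\le C\kappa^2 .
\]
\end{proposition}

\begin{proof}
Fix a smooth $\vartheta:\R\to[0,1]$, equal to $1$ near $0$ and supported in $[-1/5,1/5]$, and let $\chi=\vartheta(|\nabla w|^2)$. Applying (R3) to $(1-\vartheta(x))/x$, we see that $1-\chi=\OO(\kappa^2)$. Put $f(t)=\E\,\chi\,\Phi(y+tw)$. Up to errors bounded by $C\kappa^2$, the numbers $f(1)$, $f(0)$ and $f'(0)$ are the three terms of the statement. For $f'(0)$ this follows from Lemma \ref{ibp} with $u=(1-\chi)w$. It is therefore enough to show that $|f''(t)|\le C\kappa^2$ for $t\in[0,1]$.

Let $z=y+tw$, $R=t\nabla w$ and $B=I+R$, so that $B_{ji}=\partial_iz_j$. On the set $\Omega=\{|\nabla w|<1/2\}$, which contains the support of $\chi$, the inverse $W=B^{-1}$ has operator norm at most $2$. From $W-I=-R+RWR$ we get $|W-I|_m\le|R|_m+2|R|_m^2$. Now iterate the identity $\partial_lW=-W(\partial_lR)W$, and write each factor $W$ as $I+(W-I)$. The derivatives of $W$ become sums of contracted products of $W-I$ and of derivatives of $R$. Thus $W-I=\OO(1)$ on $\Omega$.

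The function $F(y)=\Phi(z)$ satisfies
\[
\nabla F=B^{T}(\nabla\Phi)(z),\qquad
\nabla^2F=B^T(\nabla^2\Phi)(z)B+t\sum_j(\partial_j\Phi)(z)\,\nabla^2w_j .
\]
Set $M=\chi\,(Ww)\otimes(Ww)$ and $v_j=t\langle M,\nabla^2w_j\rangle$. Extended by $0$ outside $\Omega$, both $M$ and $Wv$ are smooth, and they are $\OO(\kappa^2)$ by (R1). Finally
\[
f''(t)=\E\,\chi\,\langle w\otimes w,(\nabla^2\Phi)(z)\rangle=\E\langle M,\nabla^2F\rangle-\E\langle Wv,\nabla F\rangle ,
\]
and Lemma \ref{ibp} ends the proof.
\end{proof}

\subsection{The random projection attached to a linear map}

Let $A$ be a $k\times N$ matrix of rank $k\geq1$ and $D=\diag(Y_1,\dots,Y_N)$. The orthogonal projection on the range of $DA^T$ is
\[
Q=DA^T(AD^2A^T)^{-1}AD .
\]
We have $ADQ=AD$, $\sum_jQ_{ij}^2=Q_{ii}\le1$ and $\sum_iQ_{ii}=k$. Also $Q_{ij}=\eps_i\eps_jQ^+_{ij}$, where $Q^+$ does not depend on the signs. Since $\partial_lY_j=p^{-1}I_{jl}Y_j$, differentiation gives
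\begin{equation}\label{dQ}
\partial_lQ_{ij}=\frac1p\big(I_{il}Q_{lj}+Q_{il}I_{lj}-2Q_{il}Q_{lj}\big).
\end{equation}
This formula is familiar from interior point methods \cite{Va}.

\begin{lemma}\label{Q}
$Q=\OO(\sqrt k)$, with constants that do not depend on $A$.
\end{lemma}

\begin{proof}
By (\ref{dQ}) and induction, $\partial_{l_1}\cdots\partial_{l_r}Q_{ij}$ is a linear combination, with bounded coefficients, of a bounded number of products
\[
T^0_{i_0i_1}T^1_{i_1i_2}\cdots T^r_{i_ri_{r+1}} .
\]
Here $(i_0,\dots,i_{r+1})$ is an ordering of $(i,l_1,\dots,l_r,j)$, each $T^\nu$ is $I$ or $Q$, and at least one is $Q$. Square such a product, fix the value of one index $i_\nu$, and sum over the other indices, starting from both ends. The rows of $I$ and $Q$ have length at most $1$. On a side of $i_\nu$ that contains a factor $Q$, the nearest such factor has an index forced to equal $i_\nu$. So the sum is at most $Q_{i_\nu i_\nu}$. Since $(h_{i_0}\cdots h_{i_{r+1}})^m\le\sum_\nu h_{i_\nu}^{m(r+2)}$, we obtain
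\begin{equation}\label{Q1}
|\nabla^rQ|_m^2\le C\sum_iQ_{ii}\,h_i^{m(r+2)} .
\end{equation}

Now fix all the variables except $G_i$, write $Q_{ii}=f(G_i)$, and let $\E_i$ be the expectation in $G_i$. By (\ref{dQ}), $0\le\partial_iQ_{ii}\le2Q_{ii}$. Hence $f(1)\le f(x)\le x^2f(1)$ for $x\ge1$, and (\ref{mom}) gives
\[
\E_i\,f(G_i)h_i^m\le2^m\,\E_if(G_i)+Cf(1)\,\Pp(G_i\ge1)\le C\,\E_if(G_i).
\]
Thus $\E\,Q_{ii}h_i^m\le C\,\E Q_{ii}$ for every $m$. The weights $Q_{ii}/k$ sum to $1$, so by Jensen's inequality, for integers $q\geq1$,
\[
\E\Big(\sum_iQ_{ii}h_i^m\Big)^q\le k^{q-1}\sum_i\E\,Q_{ii}h_i^{mq}\le Ck^q .
\]
Together with (\ref{Q1}), this proves the lemma.
\end{proof}

The independence of the signs is used in the following lemma. It lets $Q$ act on objects whose entries are small, whatever their Euclidean size.

\begin{lemma}\label{signs}
\begin{itemize}
\item[i)] If $v=\UU(\kappa)$ does not depend on the signs, then $Qv=\OO(\sqrt k\,\kappa)$.
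\item[ii)] If $K$ is a deterministic matrix with $|K_{ij}|\le\kappa$, then $QKQ=\OO(k\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
We condition on $(y,G')$. Then $|\cdot|_m$ is a Hilbert norm. It is multiplicative on tensor products, and it is unchanged by permuting the indices or changing the signs of entries. Let $S_j^{l}$ be the tensor of $l$-th derivatives of the $j$-th column of $Q^+$. We have $\sum_j|S^l_j|_m^2\le|\nabla^lQ|_m^2$.

i) By the Leibniz rule, $|\nabla^r(Qv)|_m$ is at most a sum of $2^r$ terms of the form $|\sum_j\eps_jS_j^l\otimes\nabla^{r-l}v_j|_m$. By the Khintchine--Bonami inequality, the conditional $L^q$ norm of such a term is at most
\[
C\Big(\sum_j|S_j^l|_m^2\,|\nabla^{r-l}v_j|_m^2\Big)^{1/2}\le C\,|\nabla^lQ|_m\max_j|\nabla^{r-l}v_j|_m .
\]
We conclude by H\"older's inequality and Lemma \ref{Q}.

ii) The terms are now $|\sum_{i,j}\eps_i\eps_jK_{ij}S_i^l\otimes S_j^{r-l}|_m$. The part $i=j$ has norm at most $\kappa|\nabla^lQ|_m|\nabla^{r-l}Q|_m$, by the Cauchy--Schwarz inequality. The part $i\ne j$ has conditional second moment at most $2\kappa^2|\nabla^lQ|_m^2|\nabla^{r-l}Q|_m^2$, by orthogonality. We conclude as before.
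\end{proof}

Let $\phi:\R^k\to[-1,1]$ be smooth with compact support. From now on,
\begin{equation}\label{Phi}
\Phi(y,\eps)=\phi(AY),\qquad Y_j=\eps_j(\mu_je^{y_j})^{1/p}.
\end{equation}
This function satisfies the assumptions of Proposition \ref{taylor}. Its derivatives are
\[
\nabla\Phi=p^{-1}DA^T\nabla\phi,\qquad \nabla^2\Phi=H+p^{-1}\diag(\nabla\Phi),\qquad H=p^{-2}DA^T(\nabla^2\phi)AD .
\]
In particular $\nabla\Phi=Q\nabla\Phi$ and $H=QHQ$.

\begin{proposition}\label{linear}
For $v$ and $K$ as in Lemma \ref{signs},
\[
|\E\langle v,\nabla\Phi\rangle|\le C\sqrt k\,\kappa,\qquad |\E\langle K,\nabla^2\Phi\rangle|\le Ck\kappa .
\]
\end{proposition}

\begin{proof}
Since $\langle v,\nabla\Phi\rangle=\langle Qv,\nabla\Phi\rangle$, the first bound follows from Lemmas \ref{signs} and \ref{ibp}. Let $M=QKQ=\OO(k\kappa)$. As $\langle K,H\rangle=\langle M,H\rangle$, we have
\[
\langle K,\nabla^2\Phi\rangle=\langle M,\nabla^2\Phi\rangle-p^{-1}\langle\dg M,\nabla\Phi\rangle+p^{-1}\langle\dg K,\nabla\Phi\rangle .
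\]
Lemma \ref{ibp} applies to the first two terms. The first bound applies to the third, because $\dg K=\UU(\kappa)$.
\end{proof}

A first consequence concerns changes of scale. If $Y'_j=e^{v_j/p}Y_j$ with $v$ deterministic, then
\begin{equation}\label{scale}
\tv(AY,AY')\le C\sqrt k\,\max_j|v_j| .
\end{equation}
Indeed, $\frac{d}{dt}\E\Phi(y+tv)=\E\langle v,\nabla\Phi(y+tv)\rangle$, and $\Phi(\cdot+tv)$ is the function (\ref{Phi}) for the matrix $A\diag(e^{tv_j/p})$, which also has rank $k$.

\section{Asymptotics for linear images}\label{sec:asym}

\subsection{Poincar\'e--Borel in total variation}\label{ssec:upper}

\begin{theorem}\label{main}
For every $\bar a\ge1$ there is a constant $C$ with the following property. Let $1\le p<\infty$, and let $X$ follow a $p$-generalized Dirichlet distribution in dimension $N$ with $a_j\le\bar a$ for all $j$. Let $n$ satisfy (\ref{rel}), and let $\eta$ and $Y$ be given by (\ref{eta}) and (\ref{defY}). Then, for every linear map $A$ on $\R^N$ of rank $k$,
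\[
\tv(AX,AY)\le C\,k\,\eta .
\]
\end{theorem}

The signs are needed when $A$ is arbitrary. For instance, if $b_N=0$ and $p=1$, then $\sum_j|X_j|=1$, whereas $\sum_j|Y_j|$ has a density.

The proof rests on the following linearization of the stick-breaking scheme. We write $G-a$ for the vector $(G_j-a_j)_{j\le N}$.

\begin{lemma}\label{coupling}
Assume that $\eta\le1/(4\bar a)$. There exist a deterministic matrix $K$ with $|K_{ij}|\le2\eta$, a centered vector $\zeta$ depending only on $G'$, and a vector $\lambda=\UU(\sqrt\eta)$ not depending on the signs, such that
\[
\lambda-K(G-a)-\zeta=\UU(\eta)\qquad\text{and}\qquad
\tv\Big(X,\big(Y_j(1+\lambda_j/p)\big)_{j\le N}\Big)\le C\eta .
\]
\end{lemma}

\begin{proof}
\emph{From beta to gamma variables.} For $x>0$ let $s(x)=\log\frac{\sinh(x/2)}{x/2}$, so that $1-e^{-x}=xe^{-x/2+s(x)}$. The function $s$ extends to a smooth even function vanishing at $0$, and $xs'(x)=\frac x2-1+\frac{x}{e^x-1}$. It follows that
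\begin{equation}\label{sx}
0\le s(x)\le x/2,\qquad \Big|\Big(x\frac d{dx}\Big)^rs(x)\Big|\le C_r\,x^2\quad(r\ge0).
\end{equation}
For $j\le n$ put $\beta_j=b_j+(a_j-1)/2$. Then $\beta_j\ge b_j/2\ge2\bar a$. The density of $-\log(1-Z_j)$ is proportional to
\[
(1-e^{-x})^{a_j-1}e^{-b_jx}=x^{a_j-1}e^{-\beta_jx}\,e^{(a_j-1)s(x)} .
\]
If a probability $\nu'$ is proportional to $f\nu$, then $\tv(\nu,\nu')\le\int|f-1|\,d\nu$. Therefore
\[
\tv\big(Z_j,\,1-e^{-G_j/\beta_j}\big)\le\E\big|e^{(a_j-1)s(G_j/\beta_j)}-1\big|\le C\beta_j^{-2}\,\E\,G_j^2e^{G_j/4}\le Ca_j/b_j^2 .
\]
At a total cost $C\eta$ we may thus replace $Z_j$ by $1-e^{-G_j/\beta_j}$ for all $j\le n$. For the remaining coordinates we use (\ref{tail}). The resulting vector is $(Y_je^{\ell_j/p})_j$, with $\ell$ described below.

\emph{The linear part.} If $n<N$, let $\xi=(G_{n+1}+\dots+G_N+G'-b_n)/b_n$, and otherwise let $\xi=0$. Define
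\[
L_j=-\sum_{i<j}\frac{G_i-a_i}{\beta_i}-\frac{G_j-a_j}{2\beta_j}\quad(j\le n),\qquad
L_j=-\sum_{i\le n}\frac{G_i-a_i}{\beta_i}-\xi\quad(j>n).
\]
Then $L=K(G-a)+\zeta$, where $|K_{ij}|\le2\eta$ and $\zeta_j=-\mathbf 1_{j>n}(G'-b_N)/b_n$. From (\ref{defY}) we find
\[
\ell_j=L_j+d_j+s(G_j/\beta_j)\quad(j\le n),\qquad
\ell_j=L_j+d_j+\xi-\log(1+\xi)\quad(j>n),
\]
with the constants
\[
d_j=\sum_{i<j,\ i\le n}\Big(\log\Big(1+\frac{a_i}{b_i}\Big)-\frac{a_i}{\beta_i}\Big)
+\mathbf 1_{j\le n}\Big(\log\frac{a_j+b_j}{\beta_j}-\frac{a_j}{2\beta_j}\Big).
\]
The $i$-th term of the sum is at most $Ca_i/b_i^2$ in absolute value, and the last term is at most $C/b_j$. So $|d_j|\le C\eta$.

\emph{Estimates.} Let $c_i=1/\beta_i$ for $i\le n$ and $c_i=1/b_n$ for $i>n$. We have $c_i\le2\eta$ and $\sum_ia_ic_i^2\le5\eta$, since $\sum_{i>n}a_i\le b_n$. Hence $\sum_ia_ic_i^q\le C\eta^{q-1}\le C\eta^{q/2}$ for $q\ge2$. Put $\Sigma_m=\sum_ic_i^2G_i^2h_i^m$. By (\ref{mom}) and the inequalities of Rosenthal and Doob,
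\[
\|\Sigma_m\|_q\le C\eta,\qquad \Big\|\max_{j}\Big|\sum_{i\le j}c_i(G_i-a_i)\Big|\,\Big\|_q\le C\sqrt\eta .
\]
Also $\|\xi\|_q\le Cb_n^{-1/2}\le C\sqrt\eta$, because $b_n(1+\xi)\sim\gamma(b_n)$ when $n<N$, and $b_n\ge1$. For $r\ge1$, both $|\nabla^rL_j|_m^2$ and $|\nabla^r\xi|_m^2$ are at most $\Sigma_{mr}$. Thus $L=\UU(\sqrt\eta)$ and $\xi=\OO(\sqrt\eta)$. By (\ref{sx}), $|\nabla^rs(G_j/\beta_j)|_m\le C\Sigma_{mr}$ for all $r\ge0$ and $j\le n$. So the terms involving $s$ form a $\UU(\eta)$ vector.

\emph{Truncation.} Choose smooth compactly supported functions $\psi_1,\psi_2$ such that
\[
x^2\psi_1(x)=x-\log(1+x),\qquad x+x^2\psi_2(x)=p(e^{x/p}-1)\qquad\text{for }|x|\le1/2 .
\]
They can be taken bounded, together with each derivative, uniformly in $p\ge1$. Let $\ell'$ be obtained from $\ell$ by replacing $\xi-\log(1+\xi)$ with $\xi^2\psi_1(\xi)$, and put $\lambda_j=\ell'_j+(\ell'_j)^2\psi_2(\ell'_j)$. By the rules (R1)--(R3), $\ell'-L$ and $\lambda-\ell'$ are $\UU(\eta)$. Hence $\lambda-L=\UU(\eta)$ and $\lambda=\UU(\sqrt\eta)$. Finally, $e^{\ell_j/p}=1+\lambda_j/p$ for all $j$ unless $|\xi|>1/2$ or $\max_j|\ell'_j|>1/2$. This event has probability at most $C\eta$ by Chebyshev's inequality.
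\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $k\ge1$, that $A$ maps onto $\R^k$, and that $k\eta\le1/(4\bar a)$. Put $\kappa=\sqrt{k\eta}$. Smooth compactly supported functions $\phi$ with $|\phi|\le1$ determine the total variation distance. By Lemma \ref{coupling}, it is enough to show for such $\phi$ that
\[
\big|\E\,\phi\big(AD(\mathbf 1+\lambda/p)\big)-\E\,\phi(AY)\big|\le C\kappa^2 ,
\]
where $\mathbf 1=(1,\dots,1)$.

Since $AD=ADQ$, we may replace $\lambda$ by $u=Q\lambda$ in this expression. By Lemma \ref{signs}, $u=\OO(\kappa)$. Let $\tau$ be smooth, supported in $[-3/4,3/4]$, and equal to $p\log(1+x/p)$ on $[-1/2,1/2]$. We can arrange that $\tau(x)=x+x^2\psi(x)$, where $\psi$ and each of its derivatives are bounded uniformly in $p\geq1$. Put $w_j=\tau(u_j)$. Then $w$ is bounded, and (R2) and (R3) give $w-u=\OO(\kappa^2)$ and $w=\OO(\kappa)$.

On the event $|u|\le1/2$ we have $1+u_j/p=e^{w_j/p}$, and hence $\phi(AD(\mathbf 1+u/p))=\Phi(y+w)$. The complement has probability at most $C\kappa^2$. By Proposition \ref{taylor}, it remains to bound $\E\langle w,\nabla\Phi\rangle$. By Lemma \ref{ibp}, this differs by at most $C\kappa^2$ from
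\[
\E\langle u,\nabla\Phi\rangle=\E\langle\lambda,\nabla\Phi\rangle
=\E\langle K(G-a),\nabla\Phi\rangle+\E\langle\zeta,\nabla\Phi\rangle+\E\langle v,\nabla\Phi\rangle ,
\]
where $v=\lambda-K(G-a)-\zeta$ is $\UU(\eta)$ and does not depend on the signs.

By (\ref{stein}), the first term equals $\E\langle K,\nabla^2\Phi\rangle$. The second vanishes, because $\zeta$ is centered and independent of $(y,\eps)$. Proposition \ref{linear} bounds the first term by $Ck\eta$ and the third by $C\sqrt k\,\eta$. The proof is complete.
\end{proof}

\subsection{Lower bounds}

For a set $S$ of indices, let $\Delta(S)$ be the infimum of the total variation distances between the law of $X_S=(X_j)_{j\in S}$ and the product probability measures on $\R^S$. It is nondecreasing in $S$.

\begin{theorem}\label{lower}
In the setting of Theorem \ref{main}, assume also that $a_j\ge\underline a>0$ for all $j$.
\begin{itemize}
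\item[i)] Let $X$ be of Dirichlet type and $b_0=a_1+b_1$. For every linear map $A$ of rank $k\ge1$ and every $t>0$,
\[
\tv(AX,tAY)\ge c\,k/b_0,\qquad c=c(p,\underline a,\bar a)>0 .
\]
\item[ii)] Suppose that $b\le b_j\le\Lambda b$ for $j\le n$, with $b\ge1$. For $2\le k\le n$,
\[
\Delta(\{1,\dots,k\})\ge c\min(1,k/b),\qquad
\max_{S\subset\{1,\dots,n\},\ \#S=k}\Delta(S)\ge c\min(1,k\eta),
\]
where $c=c(\underline a,\bar a,\Lambda)>0$.
\end{itemize}
\end{theorem}

In case i), $\eta\le4/b_0$ for $n=1$ as soon as $b_0\ge2\bar a$. So Theorem \ref{main} gives the upper bound $Ck/b_0$ for $t=1$, and the order of the distance is the same for all maps of rank $k$. Case ii) shows that both terms of $\eta$ are needed, even if $Y$ is replaced by another vector with independent coordinates.

In the proofs, constants may depend on the parameters listed in the statement, and $\widehat T(\tau)=\E e^{\ii\tau T}$.

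\begin{proof}[Proof of i)]
Composing $A$ with an injective map on its range does not change the distance. So we may assume that $A$ is an orthogonal projection $P$. Let $\bar Y=b_0^{1/p}Y$, whose coordinates are $\eps_jG_j^{1/p}$. Then $V=\E|P\bar Y|^2=\sum_jP_{jj}\E\bar Y_j^2$ lies between $ck$ and $Ck$, and
\[
\Var|P\bar Y|^2=\sum_jP_{jj}^2\Var(\bar Y_j^2)+2\sum_{i\ne j}P_{ij}^2\,\E\bar Y_i^2\,\E\bar Y_j^2\le Ck .
\]
We claim that $T=\log|P\bar Y|^2$ satisfies
\begin{equation}\label{shell}
\Pp\big(|T-\log V|\le C/\sqrt k\big)\ge9/10 .
\end{equation}
For $k$ larger than some constant this is Chebyshev's inequality. For the other values of $k$, the upper tail is handled by Markov's inequality. For the lower tail it is enough that $\Pp(|\langle e,\bar Y\rangle|\le r)\to0$ as $r\to0$, uniformly over $N$, the $a_j$ and the unit vectors $e$. If $\max_j|e_j|\le\sqrt r$, the Berry--Esseen theorem bounds this probability by $C(r+\sqrt r)$. If $|e_j|>\sqrt r$ for some $j$, conditioning bounds it by $\sup_x\Pp(|\bar Y_j-x|\le\sqrt r)$, which tends to $0$ uniformly for $a_j\in[\underline a,\bar a]$. This proves (\ref{shell}). Consequently $|\widehat T(\tau)|\ge1/2$ for $\tau=c\sqrt k$ with $c$ small.

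Let $T'=\log|PX|^2$. By (\ref{polar}), $T$ has the law of $T'+\frac2p\log G_*$. The product formula for the gamma function gives
\[
\big|\E\,G_*^{\ii x}\big|^{-2}=\prod_{l\ge0}\Big(1+\frac{x^2}{(b_0+l)^2}\Big)\ge1+\frac{x^2}{b_0}.
\]
Use the test function $x\mapsto\exp(\ii\tau\log|x|^2)$. A dilation changes only the argument of its expectation, so
\[
2\,\tv(PX,tPY)\ge|\widehat{T'}(\tau)|-|\widehat T(\tau)|\ge\frac12\Big(\sqrt{1+\frac{4\tau^2}{p^2b_0}}-1\Big).
\]
The right side is at least $ck/b_0$, since $k/b_0\le1/\underline a$.
\end{proof}

\begin{proof}[Proof of ii)]
If $f$ and $g$ are complex functions of disjoint parts of $X_S$, bounded by $1$, then
\begin{equation}\label{cov}
|\E fg-\E f\,\E g|\le6\Delta(S),
\end{equation}
since the left side vanishes for a product measure.

Write $\Psi_r=(\log\Gamma)^{(r)}$. The $r$-th cumulant of $\log(1-Z_j)$ is $\Psi_r(b_j)-\Psi_r(a_j+b_j)$. For $j\le n$, its variance is thus of order $b^{-2}$ and its fourth cumulant is at most $Cb^{-4}$. Also $\Var\log Z_j\le\Psi_2(\underline a)$. Let $J=\sum_{j\le l}\log(1-Z_j)$ with $1\le l\le n$. Its variance $\sigma^2$ is of order $l/b^2$, and $\|J-\E J\|_4\le C\sigma$. If $\tau>0$ and $\tau\sigma$ is below a small constant, then
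\begin{equation}\label{PZ}
1-|\widehat J(\tau)|^2\ge\tau^2\sigma^2/2,\qquad \E\big|e^{\ii\tau J}-\widehat J(\tau)\big|\ge c\,\tau\sigma .
\end{equation}
The first bound follows from $1-\cos x\ge x^2/2-x^4/24$, applied to the difference of two independent copies of $\tau J$. Its left side is the squared $L^2$ norm of $e^{\ii\tau J}-\widehat J(\tau)$, and the $L^4$ norm of this variable is at most $C\tau\sigma$. So the second bound follows by H\"older's inequality.

Let $m=\min(\lfloor k/2\rfloor,\lfloor b\rfloor)$, so that $m\ge\min(k/3,b/2)$.

\emph{The first coordinates.} Take $l=m$. Then $J$ is a function of $X^{(m)}$, and
\[
T:=\frac1m\sum_{m<j\le2m}\log|X_j|^p=J+V,\qquad V=\frac1m\sum_{m<j\le2m}\big[\log Z_j+(2m-j)\log(1-Z_j)\big].
\]
The variable $V$ is independent of $X^{(m)}$, and $\Var V\le C/m+Cm/b^2\le C/m$. For $\tau=c\sqrt m$ with $c$ small, we have $|\widehat V(\tau)|\ge1/2$, and (\ref{PZ}) applies because $\tau\sigma$ is of order $cm/b$. Take $g=e^{\ii\tau T}$. Take for $f$ a function of $X^{(m)}$ of modulus $1$ such that $f\cdot(e^{\ii\tau J}-\widehat J(\tau))\ge0$. Then
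\[
|\E fg-\E f\,\E g|=|\widehat V(\tau)|\ \E\big|e^{\ii\tau J}-\widehat J(\tau)\big|\ge c\,m/b .
\]
By (\ref{cov}), $\Delta(\{1,\dots,k\})\ge cm/b$, which is the first assertion.

\emph{The last coordinates.} Let $\Delta_k$ be the maximum in the statement. We know that $m/b\le C\Delta_k$. We now show that
\begin{equation}\label{last}
\min(1,mn/b^2)\le C\Delta_k .
\end{equation}
If $n<4m$ this is clear, since $mn/b^2\le4m/b$. Otherwise take $l=n-2m$ and $S=\{l+1,\dots,n\}$, so that $\sigma^2$ is of order $n/b^2$. We have $X_S=e^{J/p}X'$, where $X'$ is independent of $J$ and is $p$-generalized Dirichlet with parameters $(a_j,b_j)_{j\in S}$. By Theorem \ref{main}, $X'$ is within $Cm(1/b+m/b^2)\le Cm/b$ of the corresponding vector $Y'$, which we take independent of $J$.

For the vector $e^{J/p}Y'$, the averages of $\log|x_j|^p$ over the two halves of $S$ are $J+V_1$ and $J+V_2$. Here $J,V_1,V_2$ are independent and $\Var V_i\le C/m$. Let $\tau=c\min(\sqrt m,1/\sigma)$, $f=e^{\ii\tau(J+V_1)}$ and $g=e^{-\ii\tau(J+V_2)}$. By (\ref{PZ}),
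\[
|\E fg-\E f\,\E g|=|\widehat V_1(\tau)\widehat V_2(\tau)|\,\big(1-|\widehat J(\tau)|^2\big)\ge c\min(1,mn/b^2).
\]
Applying (\ref{cov}) to $e^{J/p}Y'$, we get $\Delta(S)\ge c\min(1,mn/b^2)-Cm/b$. As $\Delta(S)\le\Delta_k$ and $m/b\le C\Delta_k$, this proves (\ref{last}).

Since $\eta\le1/b+\bar an/b^2$, the two bounds give $\Delta_k\ge c\min(1,m\eta)$. Finally $m\eta\ge\min(k\eta/3,b\eta/2)$ and $b\eta\ge1/\Lambda$, which ends the proof.
\end{proof}

\section{Three classical cases revisited}\label{sec:rev}

\subsection{The uniform distribution and the cone measure}

Let $g$ have independent coordinates with density proportional to $e^{-|x|^p/p}$. In law, $g_j=\eps_j(pG_j)^{1/p}$ with $G_j\sim\gamma(1/p)$.

\begin{corollary}\label{unif}
Let $1\le p<\infty$ and $N\ge2$. Let $X$ be uniform on $\mathbb{B}_{N,p}$, or distributed according to the cone measure on its boundary. For every subspace $E\subset\R^N$ of dimension $k\ge1$,
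\[
c_p\,\frac kN\le\tv\big(N^{1/p}P_EX,\ P_Eg\big)\le C\,p\,\frac kN ,
\]
where $C$ is an absolute constant and $c_p>0$ depends only on $p$.
\end{corollary}

\begin{proof}
Take $\bar a=1$ and $n=1$. In both cases $b_1\ge N/(2p)$, so $\eta\le4p/N$. For the cone measure, $Y$ has the law of $N^{-1/p}g$, and Theorem \ref{main} gives the upper bound. For the ball, $Y$ has the law of $(N+p)^{-1/p}g$, and we also use (\ref{scale}) with $v_j=\log(1+p/N)\le p/N$. The lower bound is Theorem \ref{lower} i), since $b_0\le2N$.
\end{proof}

Thus, for fixed $p$ and any sequence of subspaces $E_N\subset\R^N$, the two marginals merge in total variation if and only if $\dim E_N=o(N)$.

\subsection{A growing number of first coordinates}

Let $\nu_k$ be the limit law in \cite[Theorem 3.2]{BGLR}, that is, the product of the densities
\[
\frac{p^{1-a_j}}{2\Gamma(a_j)}\,|x|^{pa_j-1}e^{-|x|^p/p},\qquad 1\le j\le k .
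\]
In the next statement $k\le N$ and the parameters $a_j,b_j$ may depend on $N$.

\begin{corollary}\label{first}
Assume that $0<\underline a\le a_j\le\bar a$ and $N/\Lambda\le b_j\le\Lambda N$ for $j\le k$, with $\underline a,\bar a,\Lambda$ fixed. Then $\tv(N^{1/p}X^{(k)},\nu_k)\to0$ as $N\to\infty$ if and only if
\[
\frac kN\to0\qquad\text{and}\qquad\sum_{j\le k}\log^2\frac{N\mu_j}{p}\to0 .
\]
\end{corollary}

\begin{proof}
We apply Theorems \ref{main} and \ref{lower} to $X^{(k)}$, with $n=k$. Since $\nu_k$ is a product measure, Theorem \ref{lower} ii) shows that $k/N\to0$ is necessary. When this holds, $\tv(X^{(k)},Y^{(k)})\le Ck/N\to0$. The Hellinger affinity between the law of $N^{1/p}Y^{(k)}$ and $\nu_k$ is $\prod_{j\le k}\cosh(v_j/2)^{-a_j}$, where $v_j=\log(N\mu_j/p)$. It tends to $1$ if and only if $\sum_jv_j^2\to0$.
\end{proof}

If $k$ and the $a_j$ are fixed and $pb_j=N+o(N)$, then $N\mu_j\to p$. We recover the theorem of \cite{BGLR}, with convergence in total variation.

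\subsection{The GEM distributions}

For a coordinate projection the signs may be discarded. Theorem \ref{main} with $p=1$ then applies to the stick-breaking weights $Z_j\prod_{i<j}(1-Z_i)$ themselves.

For the GEM$(\alpha,\theta)$ distribution with $0<\alpha<1$ and $\theta>0$, we have $a_j=1-\alpha$ and $b_j=\theta+j\alpha$. For every $N$,
\[
\eta\le\frac1\theta+(1-\alpha)\sum_{j\ge1}\frac1{(\theta+j\alpha)^2}\le\frac1{\alpha\theta}.
\]
Hence any $k$ weights, wherever they lie in the infinite sequence, are within $Ck/(\alpha\theta)$ of independent gamma variables, with $C$ absolute.

For GEM$(\theta)$ we have $a_j=1$ and $b_j=\theta$, and now the position of the weights matters. Let $\theta\ge1$ and $2\le k\le n$. By Theorems \ref{main} and \ref{lower} ii), the largest distance to a product measure, among the sets of $k$ of the first $n$ weights, is comparable up to absolute constants to
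\[
\min\Big(1,\ \frac k\theta+\frac{kn}{\theta^2}\Big).
\]

\end{document}
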